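# On the exact order of approximation of smooth functions by floor networks and by logistic networks with complex weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maiorov and Meir proved the lower bound $(n\log n)^{-r/d}$ for the $L_q$ approximation of the Sobolev class $W_p^{r,d}$ by one layer of $n$ logistic or piecewise polynomial units. The classical upper bound is $n^{-r/d}$. We show that $(n\log n)^{-r/d}$ is the exact order for several familiar activation functions, in every dimension. This holds for the floor function, and for staircases with between $2\log^4n$ and $n$ steps, when $r<d$ and $q\le2\le p$. It holds for the logistic function with complex weights, for all $r>0$, when $q<p$ or $q=p\ge2$, the uniform norm included. The main step is to approximate an arbitrary vector of length $N$, to constant relative error, by a combination of $O(N/\log N)$ indicators of residue classes. The logistic function with real weights is not settled here.

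**Keywords:** neural networks, stochastic approximation, exact order, residue classes

## 1. Introduction

Networks with one hidden layer and activation function $\varphi$ form the set

$$H_n(\varphi)=\Big\{\sum_{i=1}^n c_i\varphi(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}.$$

For the usual activations, the known upper bounds for its distance from the Sobolev class have order $n^{-r/d}$. Mhaskar [12] obtained this rate for the logistic function $\sigma(t)=(1+e^{-t})^{-1}$; see [4,7] for recent versions with prescribed inner weights. Petrushev [14] and Mao, Siegel and Xu [11] obtained it for truncated powers, in a range of $r$ depending on the degree. The rate cannot be improved if the parameters depend continuously on the target [3].

Without continuity, Maiorov and Meir [9] proved the lower bound $(n\log n)^{-r/d}$ for $\sigma$ and for piecewise polynomials, by counting sign patterns on a grid. The remaining logarithmic gap is discussed as an open problem in [11]. We show that, for several families to which this counting argument applies, it is the upper bound that can be improved.

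We use the floor function, the staircase with $s$ steps (a uniformly quantized ReLU), and the periodic Bernoulli spline of order $\nu\ge2$:

$$\lfloor t\rfloor,\qquad \varphi_s(t)=\min\{s,\max\{0,\lfloor t\rfloor\}\},\qquad \mathcal B_\nu(t)=-\nu!\sum_{j\ne0}\frac{e^{2\pi ijt}}{(2\pi ij)^\nu}.$$

We also write $H_n^{\mathbb C}(\sigma)$ for logistic networks with complex $a_i,b_i,c_i$, as in [6]. The input $x$ remains real, and identically infinite units are excluded. For $r>0$, $1\le p,q\le\infty$ and every $d\ge1$, we prove

$$\operatorname{dist}(W_p^{r,d},H,L_q)\asymp(n\log n)^{-r/d}\tag{1}$$

in the following cases, with no bound on the weights.

* **(A)** $H=H_n(\lfloor\cdot\rfloor)$, or $H=H_n(\varphi_s)$ with $2\log^4n\le s\le n$. Here $r<d$ and $q\le2\le p$.
* **(B)** $H=H_n^{\mathbb C}(\sigma)$. Here either $q<p$, or $q=p\ge2$, or $p\ge2$ and $r>4d$.
* **(C)** $H=H_n(\mathcal B_\nu)$ with $\nu\ge\max\{r,4d\}+3$. Here $p\ge2$, and either $q\le p$ or $r>4d$.

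The proof of [9, theorem 4] works uniformly for activations with at most $n$ breakpoints, and by (A) it is then sharp. By (B), no argument that also applies to complex weights can improve [9, theorem 5] in that range. Case (C) gives a fixed real activation attaining (1) in the uniform norm.

Logarithmic gains are known for the VC dimension of threshold networks [8,16], and for approximation by ReLU networks with several hidden layers [13,18]. With three hidden layers, floor, exponential and step units even give exponential rates [17]. With one hidden layer, Maiorov and Pinkus [10] beat $n^{-r/d}$ by storing a dense set of functions in a specially built activation. For the families (A)–(C) we know of no earlier upper bound of order $o(n^{-r/d})$.

The gain comes from periodicity. A bounded number of units produces a comb of equally spaced narrow ridges. At resolution $1/N$, the choice of spacing carries about $\log N$ bits. Random targets correlate well with some combs, but a fixed target need not. We therefore randomize the target by altering it on a small set. This set is a union of residue classes, so the alteration can be undone by a recursion on shorter vectors.

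Dictionaries of periodic sequences are used for period estimation [19]. Our other tools are Riesz products, Monte Carlo sampling as in [1], and the random-level method of removing bias [15]. The Radon representation and the repeated sampling of residuals follow [2,9]. The lower bounds are adaptations of the argument in [9]; the new content lies in the upper bounds.

Section 2 treats the discrete problem, and section 3 transfers it to functions on $\mathbb R^d$. The upper bounds are proved in section 4 and the lower bounds in section 5.

## 2. Approximation of vectors by residue classes

Logarithms are natural, and all constants in this section are absolute. Let $I$ consist of $N\ge2$ consecutive integers. For a real function $v$ on $I$ put

$$|v|_q=\Big(\frac1N\sum_{x\in I}|v(x)|^q\Big)^{1/q}.$$

A *comb sum* is a finite sum $g=\sum_i c_i1_{u_i+m_i\mathbb Z}$ with real $c_i$, integers $u_i$ and positive integers $m_i$. Its number of terms is $\#g$, and its mass is $\mu(g)=\sum|c_i|$. It is *admissible* if each of its classes meets $I$ in at most

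$$K=K(N)=\lceil\log^4N\rceil$$

points. A single point of $I$ is obtained with modulus $N$.

We shall use the following identity for independent centered random variables:

$$\mathrm E\Big(\sum_i Y_i\Big)^4=\sum_i\mathrm EY_i^4+3\sum_{i\ne j}\mathrm EY_i^2\,\mathrm EY_j^2.\tag{2}$$

### 2.1. Approximation after a random alteration

**Lemma 1.** There are constants $C_1,N_1$ with the following property. Let $N\ge N_1$, $1/\log N\le\gamma\le1/2$, $1/4\le t\le\log N$ and $|v|_2\le1$. Let $M\in[\sqrt N,2\sqrt N]$ be prime. Then $v=g+e+z$ on $I$, where $g$ is an admissible comb sum,

$$\#g\le C_1\Big(\gamma+\frac1{\gamma t^2}\Big)\frac N{\log N},\qquad \mu(g)\le C_1N,\qquad |e|_4\le t,$$

and $|z(x)|\le\gamma^{-1}|v(x)|1_G(x)$. Here $G$ is the intersection of $I$ with a union of classes modulo $M$, and

$$\sum_{x\in G}(1+v(x)^2)\le16\gamma N.\tag{3}$$

*Proof.* Put $\ell=\log N$. At most $N/\ell^2\le\gamma N/\ell$ entries of $v$ exceed $\ell$ in modulus. We put them into $g$ as single points, with mass at most $N$. Let $w$ be $v$ with these entries replaced by zero.

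*Step 1: the alteration.* Include each class modulo $M$ in $G$ independently with probability $\gamma$. Set

$$\xi=1-\gamma^{-1}1_G,\qquad z=\gamma^{-1}w1_G.$$

Then $w=\xi w+z$. Moreover $\mathrm E\xi(x)=0$, $\mathrm E\xi(x)^2\le1/\gamma$ and $|\xi(x)|\le1/\gamma$. It remains to approximate $\xi w$.

*Step 2: the moduli.* For large $N$ we have $K<M\le N/K$. Choose nonzero residues $m_1,\dots,m_D$ modulo $M$ such that

$$jm_i\not\equiv j'm_{i'}\pmod M\qquad(i\ne i',\ 0<|j|,|j'|\le K).$$

Each choice excludes at most $4K^2$ residues, so we can take $D\ge(M-1)/(4K^2)$. Represent the $m_i$ by integers in $[N/K,2N/K]$.

Let $\theta$ run over all classes with these $D$ moduli. There are at most $2DN/K$ classes, each meets $I$ in at most $K$ points, and each $x\in I$ lies in exactly $D$ of them. For fixed $x$, all points of $I$ in the classes through $x$ are distinct modulo $M$. The values of $\xi$ at these points are therefore independent.

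*Step 3: Riesz products.* Define positive numbers $\beta,\beta_\theta$ by

$$\beta^2=\frac K{\gamma\ell},\qquad \beta_\theta^2=\frac{100}{\gamma\ell}\Big(K+\sum_{y\in\theta\cap I}w(y)^2\Big).$$

Since $\gamma\ell\ge1$, we have $\ell\le\beta\le\sqrt K$ and $\ell/\gamma\le\beta_\theta\le C\ell^3$. The classes of one modulus partition $I$, so

$$\sum_\theta\beta_\theta^2\le300\beta^2DN/K.\tag{4}$$

Put

$$X_\theta=\beta_\theta\Big[\prod_{y\in\theta\cap I}\Big(1+\frac{\xi(y)w(y)}{\beta_\theta}\Big)-1\Big].$$

The factors are independent, lie in $[0,2]$, and have mean one. Hence, for $x\in\theta\cap I$,

$$\mathrm E\big(X_\theta\mid\xi(x)\big)=\xi(x)w(x),\qquad \mathrm E\big(|X_\theta|\mid\xi(x)\big)\le3\beta_\theta.\tag{5}$$

We have $(1+a)^4\le1+4a+11a^2$ for $|a|\le1$, and $\sum_{y\in\theta\cap I}w(y)^2/(\gamma\beta_\theta^2)\le\ell/100$. Thus, for large $N$,

$$\mathrm E\big(X_\theta^4\mid\xi(x)\big)\le C\beta_\theta^4N^{11/100}\le N^{1/5}.$$

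Consider the averages

$$S(x)=\frac1D\sum_{\theta\ni x}X_\theta,\qquad T(x)=\frac1D\sum_{\theta\ni x}|X_\theta|.$$

Given $\xi(x)$, their terms are independent by step 2. By (2), the deviation of either average from its conditional mean has fourth moment at most $CD^{-2}N^{1/5}\le N^{-1/2}$. With (4) and (5), this gives

$$\mathrm E|S-\xi w|_4^4\le N^{-1/2},\qquad \mathrm E|T|_2^2\le2+\frac{18K}{ND}\sum_\theta\beta_\theta^2\le C\beta^2.\tag{6}$$

*Step 4: rounding.* Let $\delta=c_0t^2/\beta$ with $0<c_0<1$. Then $\delta\le\beta$. Given $G$, round the numbers $X_\theta/D$ independently to one of the two neighbouring multiples of $\delta$, preserving their means. Call the results $c_\theta$, and let $g'=\sum c_\theta1_\theta$, omitting zero terms.

Each rounding error is at most $\delta$ in modulus and has conditional variance at most $\delta|X_\theta|/D$. By (2) and (6),

$$\mathrm E|g'-S|_4^4\le\delta^3\,\mathrm E|T|_1+3\delta^2\,\mathrm E|T|_2^2\le Cc_0^2t^4.$$

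So $e=\xi w-g'$ satisfies $\mathrm E|e|_4^4\le t^4/8$ if $c_0$ is small and $N_1$ is large. Also $\mathrm E|c_\theta|=\mathrm E|X_\theta|/D$, so (4), (5) and the Cauchy–Schwarz inequality give

$$\mathrm E\mu(g')\le\frac3D\sum_\theta\beta_\theta\le\frac{C\beta N}K.$$

Finally, the left side of (3) has mean at most $2\gamma N$.

By Markov's inequality, some outcome satisfies (3), $|e|_4\le t$ and $\mu(g')\le C\beta N/K\le CN$. For this outcome,

$$\#g'\le\frac{\mu(g')}\delta\le\frac{CN}{\gamma t^2\ell}.$$

Adding the single points to $g'$ completes the proof. □

### 2.2. The recursion

**Theorem 1.** There is a constant $A$ such that, for every $N\ge2$ and every $v\in\mathbb R^I$, some admissible comb sum $g$ satisfies

$$|v-g|_4\le\tfrac12|v|_2,\qquad \#g\le\frac{AN}{\log N},\qquad \mu(g)\le N^2|v|_2.$$

*Proof.* We use induction on $N$ and assume $|v|_2=1$. Let $N_2\ge N_1$ be a large constant. For $N\le N_2$, represent $v$ exactly by single points, which is allowed if $A\ge\log N_2$.

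Let $N>N_2$, and apply lemma 1 with parameters satisfying $\gamma t\le1$. The set $G$ splits into progressions $I_c=I\cap(c+M\mathbb Z)$, whose lengths satisfy $N^{1/3}\le N_c\le2\sqrt N$. The map $y\mapsto c+My$ identifies an interval of integers with $I_c$. It takes admissible comb sums to admissible comb sums that vanish off $c+M\mathbb Z$.

Let $\rho_c$ be the root mean square of $v$ on $I_c$. That of $z$ is at most $\rho_c/\gamma$. Apply the induction hypothesis to $z$ on $I_c$, and then to the successive residuals, a total of

$$j_c=\Big\lceil\log_2\frac{2+\rho_c}{\gamma t}\Big\rceil\le C(1+\rho_c^2)\log\frac3{\gamma t}$$

times. This gives a comb sum $g_c$ whose error in the normalized $\ell_4$ norm on $I_c$ is at most $t$, with

$$\#g_c\le\frac{3Aj_cN_c}{\log N},\qquad \mu(g_c)\le\frac{2N_c^2\rho_c}\gamma.$$

By (3), $\sum_cN_c(1+\rho_c^2)\le16\gamma N$. Therefore $\tilde g=g+\sum_cg_c$ has mass at most $C_1N+64N^{3/2}\le N^2$, and

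$$|v-\tilde g|_4\le2t,\qquad \#\tilde g\le\Big(C_1\gamma+\frac{C_1}{\gamma t^2}+C_2A\gamma\log\frac3{\gamma t}\Big)\frac N{\log N},\tag{7}$$

where $C_2$ does not depend on $A$.

Take $t=1/4$, and fix $\gamma\le1/2$ with $C_2\gamma\log(12/\gamma)\le1/2$. Then take $N_2\ge e^{1/\gamma}$, and finally $A\ge\max\{\log N_2,\,2C_1(1+16/\gamma)\}$. With these choices, (7) closes the induction. □

### 2.3. An unbiased version

The next lemma will make errors in different directions cancel. It also allows fewer terms at the price of a larger error.

**Lemma 2.** For $N\ge2$, $0<\gamma\le1$ and $v\in\mathbb R^I$, there is a random admissible comb sum $g$ with

$$\mathrm Eg=v\ \text{ on }I,\qquad \mathrm E\,\#g\le\frac{C\gamma N}{\log N}.$$

Every outcome satisfies $|g-v|_4\le C\gamma^{-2}|v|_2$ and $\mu(g)\le C\gamma^{-2}N^2|v|_2$.

*Proof.* Let $|v|_2=1$. We first find an admissible $g_0$ with

$$\#g_0\le\frac{C\gamma N}{\log N},\qquad \mu(g_0)\le N^2,\qquad |v-g_0|_4\le\frac C\gamma.$$

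If $N\le N_2$, take $g_0=0$. If $\gamma>1/2$, use theorem 1. If $\gamma<1/\log N$, take the at most $\gamma^2N$ entries exceeding $1/\gamma$ in modulus as single points. In the remaining case, use (7) with $t=1/\gamma$.

Repeated use of theorem 1 gives $v-g_0=\sum_{j\ge1}g_j$ on $I$, where

$$\#g_j\le\frac{AN}{\log N},\qquad |g_j|_4\le\frac{C2^{-j}}\gamma,\qquad \mu(g_j)\le\frac{CN^22^{-j}}\gamma.$$

Let $g=g_0+2^j\gamma^{-1}g_j$ with probability $\gamma2^{-j}$ for each $j\ge1$, and let $g=g_0$ with probability $1-\gamma$. This has the stated properties. □

## 3. Approximation by ridge combs

Let $B^d$ be the unit ball. Fix an integer $k>d$ and a real function $\psi\in C^k(\mathbb R)$ such that

$$|\psi^{(j)}(y)|\le C(1+|y|)^{-d-4}\quad(0\le j\le k),\qquad \hat\psi\ne0\ \text{ on }[-1,1].$$

Here $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Constants may now depend on $d$, $k$ and $\psi$.

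For an integer $N\ge2$, we use the notation of section 2 with $I=I_N=\{-4N,\dots,4N\}$. For $\omega\in S^{d-1}$, $\tau\in[0,1]$ and a bounded sequence $v$ on $\mathbb Z$, put

$$\Psi_{\omega,\tau}v(x)=\sum_{y\in\mathbb Z}v(y)\,\psi(N\omega\cdot x-\tau-y).$$

If $v$ is the indicator of an admissible class, we call this function a *ridge comb of level $N$*.

Fix a smooth function $\chi$ equal to one on $B^d$ and supported in $2B^d$. Define

$$\|u\|_{q,N}^q=\sum_{|\alpha|\le k}N^{-q|\alpha|}\int_{\mathbb R^d}|\partial^\alpha u|^q.$$

For $q=2$ and $q=4$,

$$\|\chi\Psi_{\omega,\tau}v\|_{q,N}\le C|v|_q+CN^{-d-3}\sup_{y\notin I_N}|v(y)|.\tag{8}$$

For the terms with $y\in I_N$, this follows by integrating first over the hyperplanes orthogonal to $\omega$ and applying Hölder's inequality to the sum. For the other terms it follows from the decay of $\psi$, since $|N\omega\cdot x-\tau|\le3N$ on $2B^d$.

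### 3.1. The integral representation

**Lemma 3.** Let $u\in L_2(\mathbb R^d)$ be real, with $\hat u$ supported in $|\xi|\le N$. Let $(\omega,\tau)$ be uniform on $S^{d-1}\times[0,1]$. There are real sequences $v_{\omega,\tau}$ such that

$$u=\mathrm E\,\Psi_{\omega,\tau}v_{\omega,\tau},\qquad \mathrm E\sum_{y\in\mathbb Z}v_{\omega,\tau}(y)^2\le CN^d\|u\|_2^2.$$

*Proof.* Fourier inversion in polar coordinates gives

$$u(x)=c_d\,\mathrm E_\omega\int_{-N}^N|t|^{d-1}\hat u(t\omega)e^{it\omega\cdot x}\,dt.$$

Define the real function

$$F_\omega(y)=c_d\int_{-N}^N|t|^{d-1}\frac{\hat u(t\omega)}{\hat\psi(t/N)}e^{ity/N}\,dt.$$

Then $u(x)=\mathrm E_\omega\int F_\omega(y)\psi(N\omega\cdot x-y)\,dy$. By Plancherel's theorem, $\mathrm E_\omega\|F_\omega\|_2^2\le CN^d\|u\|_2^2$. Take $v_{\omega,\tau}(y)=F_\omega(y+\tau)$. □

### 3.2. One level

**Lemma 4.** For each $0<\varepsilon<1$ there is $C_\varepsilon$ with the following property. Let $N\ge C_\varepsilon$ and $0<\gamma\le1$, and let $u$ be as in lemma 3 with $\|u\|_2\le1$. Then

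$$u=\sum_{i=1}^J\Psi_{\omega_i,\tau_i}g_i+w+b\quad\text{on }B^d,$$

where the $g_i$ are admissible comb sums and

$$\sum_i\#g_i\le\frac{C_\varepsilon\gamma N^d}{\log N},\qquad \|w\|_{2,N}\le\varepsilon,\qquad \|b\|_\infty\le C_\varepsilon\gamma^{-4}.$$

If $\gamma=1$, we can also arrange that $b=0$ and $\sum_i|g_i|_2^2\le1$.

*Proof.* Let $L$ be a large integer depending on $\varepsilon$. Assume $N\ge L$, and put $J=LN^{d-1}$. Constants $C$ in this proof do not depend on $L$.

Draw $J$ independent pairs $(\omega_i,\tau_i)$. Write $\Psi_i=\Psi_{\omega_i,\tau_i}$ and

$$v_i=J^{-1}v_{\omega_i,\tau_i}1_{I_N},\qquad w'=\chi\Big(u-\sum_i\Psi_iv_i\Big).$$

Lemma 3 gives $\mathrm E\sum_i|v_i|_2^2\le C/L$. By (8), in the Hilbert norm $\|\cdot\|_{2,N}$, the mean of $w'$ has norm at most $C/N$ and its variance is at most $C/L$. Fix a sample with

$$\|w'\|_{2,N}^2+\sum_i|v_i|_2^2\le C/L.\tag{9}$$

Now apply lemma 2 independently to each $v_i$, obtaining $g_i$, and put

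$$e=\chi\sum_i\Psi_i(v_i-g_i).$$

By (8) and (9), the entries outside $I_N$ contribute to $\|e\|_{4,N}$ at most

$$CN^{-d-3}\sum_i\mu(g_i)\le C\gamma^{-2}N^{-d-1}\sum_i|v_i|_2\le C\gamma^{-2}N^{-1}.$$

The entries inside $I_N$ contribute a sum of independent centered functions $Y_i$ with $\|Y_i\|_{4,N}\le C\gamma^{-2}|v_i|_2$. Integrating (2) and using the Cauchy–Schwarz inequality,

$$\mathrm E\Big\|\sum_iY_i\Big\|_{4,N}^4\le C\gamma^{-8}\Big(\sum_i|v_i|_2^2\Big)^2\le C\gamma^{-8}L^{-2}.$$

We may therefore fix an outcome with

$$\|e\|_{4,N}\le C\gamma^{-2}L^{-1/2},\qquad \sum_i\#g_i\le\frac{CL\gamma N^d}{\log N}.$$

If $\gamma=1$, take $w=w'+e$. Then $\|w\|_{2,N}\le CL^{-1/2}$ and $\sum_i|g_i|_2^2\le C/L$, which suffices for large $L$.

If $\gamma<1$, we split $e$. Take a smooth partition of unity $\{\eta_Q\}$ subordinate to cubes $Q$ of side $2/N$ with bounded overlap, satisfying $|\partial^\alpha\eta_Q|\le CN^{|\alpha|}$. Define $e_Q\ge0$ by

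$$e_Q^4=N^d\sum_{|\alpha|\le k}N^{-4|\alpha|}\int_Q|\partial^\alpha e|^4.$$

Then $\sum_Qe_Q^4\le CN^d\gamma^{-8}$, and Sobolev's embedding gives $\sup_Q|e|\le Ce_Q$. Put $\lambda=L\gamma^{-4}$ and $b=\sum_{e_Q\le\lambda}\eta_Qe$. Then $\|b\|_\infty\le C\lambda$, while

$$\|e-b\|_{2,N}^2\le CN^{-d}\sum_{e_Q>\lambda}e_Q^2\le C\gamma^{-8}\lambda^{-2}=CL^{-2}.$$

Take $w=w'+e-b$, with $L$ large. □

### 3.3. Iteration over the levels

Let $P_N$ be the Fourier projection onto $|\xi|\le N$. For $0<R<k$, consider real functions $f$ on $\mathbb R^d$ satisfying

$$\|f\|_2\le1,\qquad \|f-P_Nf\|_2\le N^{-R}\quad(N\ge1).\tag{10}$$

Constants may now also depend on $R$.

**Lemma 5.** There are integers $N_0,\Lambda\ge2$ with the following property. Put $N_j=N_0\Lambda^j$. For every $f$ satisfying (10) and every sequence $\gamma_j\in(0,1]$, there are functions $h_j,b_j,w_j$ such that

$$P_{N_j}f=\sum_{l=0}^j(h_l+b_l)+w_j\quad\text{on }B^d,$$

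$$\|w_j\|_{2,N_j}\le\Lambda^{-jR},\qquad \|b_j\|_\infty\le C\gamma_j^{-4}\Lambda^{-jR}.$$

Here $h_j=\sum_i\Psi_{\omega_{ji},\tau_{ji}}g_{ji}$ is a combination of at most $C\gamma_jN_j^d/\log N_j$ ridge combs of level $N_j$. Whenever $\gamma_j=1$, we have $b_j=0$ and

$$\sum_i|g_{ji}|_2^2\le C\Lambda^{-2jR}.\tag{11}$$

*Proof.* By Plancherel's theorem,

$$\|w-P_{\Lambda N}w\|_{2,\Lambda N}\le C\Lambda^{-k}\|w\|_{2,N}.$$

Choose $\Lambda$ so that $C\Lambda^{-k}\le\Lambda^{-R}/2$. Put $\varepsilon=\Lambda^{-R}/4$ and take $N_0\ge C_\varepsilon$.

For $j=0$, apply lemma 4 to $P_{N_0}f$. For $j\ge1$, apply it after rescaling to

$$u=(P_{N_j}-P_{N_{j-1}})f+P_{N_j}w_{j-1},\qquad \|u\|_2\le2\Lambda^{-(j-1)R}.$$

We obtain $u=h_j+b_j+w$ on $B^d$, with $\|w\|_{2,N_j}\le\Lambda^{-jR}/2$. The function $w_j=w+w_{j-1}-P_{N_j}w_{j-1}$ then satisfies the required identity and bound. □

**Lemma 6.** Let $4d<R<k$, and let $f$ satisfy (10). For every $n\ge2$, some combination $h$ of at most $n$ ridge combs satisfies

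$$\|f-h\|_{L_\infty(B^d)}\le C(n\log n)^{-R/d}.$$

*Proof.* Choose $\alpha$ with $d<\alpha<R/4$. Given an integer $j_*\ge0$, apply lemma 5 with $\gamma_j=\min\{1,\Lambda^{-\alpha(j-j_*)}\}$.

The total number of ridge combs is at most $CN_{j_*}^d/\log N_{j_*}$. In particular, $h=\sum_jh_j$ is a finite sum. Since $w_j\to0$ and $P_{N_j}f\to f$ in $L_2$,

$$\|f-h\|_{L_\infty(B^d)}\le\sum_{j>j_*}\|b_j\|_\infty\le C\sum_{j>j_*}\Lambda^{4\alpha(j-j_*)-jR}\le CN_{j_*}^{-R}.$$

Take the largest $j_*$ for which the bound on the number of combs is at most $n$. Then $N_{j_*}^d\asymp n\log n$. If no such $j_*$ exists, then $n$ is bounded, and $h=0$ suffices because (10) implies $\|f\|_\infty\le C$. □

## 4. Upper bounds

As in [9], let $W_p^{r,d}$ consist of the real functions supported in $B^d$ with $\|(-\Delta)^{\rho/2}f\|_p\le1$ for $0\le\rho\le r$. Put

$$\operatorname{dist}(W,H,L_q)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_{L_q(B^d)}.$$

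We need only two standard properties of this class (see [20]).

* **(W1)** Each $f\in W_p^{r,d}$ has a decomposition $f=\sum_{j\ge0}f_j$ into real functions, with $\hat f_j$ supported in $|\xi|\le2^j$ and $\|f_j\|_{L_t(\mathbb R^d)}\le C2^{-jr}$ for $1\le t\le p$.
* **(W2)** If $F$ is smooth and supported in $B^d$, $m\ge1$, and $\|\partial^\alpha F\|_\infty\le Cm^{|\alpha|}$ for $|\alpha|\le r+2$, then $cm^{-r}F\in W_p^{r,d}$.

By extension, the usual Sobolev and Hölder balls on $B^d$ have these properties too, so the results also hold for them. From now on, constants may depend on $d,r,p,q,\nu$, but not on $n$ or $s$.

**Theorem 2 (Step activations).** In case (A), for every $n\ge2$,

$$\operatorname{dist}(W_p^{r,d},H,L_q)\le C(n\log n)^{-r/d}.$$

*Proof.* We may take $q=2$ and assume that $n$ is large. Let $\psi$ be smooth, even, supported in $(-1/2,1/2)$ and nonincreasing on $[0,\infty)$, with $\psi(0)=1$. It satisfies the conditions of section 3 with $k=d+1$.

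By (W1), a fixed multiple of $f\in W_p^{r,d}$ satisfies (10) with $R=r$. Apply lemma 5 with all $\gamma_j=1$ and stop at level $j_*$. This gives

$$\Big\|f-\sum_{j\le j_*}h_j\Big\|_{L_2(B^d)}\le CN_{j_*}^{-r}.$$

Choose $r<\alpha<d$ and put $\kappa_j=\lceil\Lambda^{\alpha(j_*-j)}\rceil$. In the term $\Psi_{\omega_{ji},\tau_{ji}}g_{ji}$, replace $\psi$ by the step function

$$\psi_{ji}=\kappa_j^{-1}\lfloor\kappa_j\psi+\zeta_{ji}\rfloor,$$

where the $\zeta_{ji}$ are independent and uniform on $(0,1)$. The differences $\psi_{ji}-\psi$ are independent, centered, bounded by $1/\kappa_j$, and supported in $(-1/2,1/2)$. By (11), the expected squared $L_2(B^d)$ norm of the resulting change is at most

$$C\sum_{j\le j_*}\kappa_j^{-2}\sum_i|g_{ji}|_2^2\le C\sum_{j\le j_*}\Lambda^{-2\alpha(j_*-j)-2jr}\le CN_{j_*}^{-2r}.$$

Fix an outcome satisfying this bound.

Each $\psi_{ji}$ is a combination of $\kappa_j$ indicators of intervals, and

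$$\sum_{l\in\mathbb Z}1_{[a,b)}(y-lm)=\Big\lfloor\frac{y-a}m\Big\rfloor-\Big\lfloor\frac{y-b}m\Big\rfloor.\tag{12}$$

So each modified ridge comb of level $N_j$ equals, almost everywhere, a network with $2\kappa_j$ floor units. The total number of units is at most

$$C\sum_{j\le j_*}\frac{\kappa_jN_j^d}{\log N_j}\le\frac{CN_{j_*}^d}{\log N_{j_*}}.$$

Take the largest $j_*$ for which the last expression is at most $n$. Then $N_{j_*}^d\asymp n\log n$, which proves the result for the floor function.

For the staircase, only the points of a class lying in $I_{N_j}$ contribute on $B^d$. By admissibility, there are at most $K(8N_{j_*}+1)\le2\log^4n\le s$ of them. Identity (12) remains true with $\varphi_s$ in place of the floor function if the sum is restricted to $1\le l\le s$. A shift by a multiple of $m$ makes this range cover all contributing points. □

**Theorem 3 (Smooth activations).** In cases (B) and (C), for every $n\ge2$,

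$$\operatorname{dist}(W_p^{r,d},H,L_q)\le C(n\log n)^{-r/d}.$$

*Proof.* We may assume that $n$ is large. We first choose $\psi$ so that each ridge comb is a network of bounded size.

In case (B), take

$$\psi(y)=\prod_{l=1}^{d+2}\frac1{y^2+l^2}=\sum_{0<|l|\le d+2}\frac{\lambda_l}{y-il},\qquad \sum_l\lambda_l=0.$$

Its Fourier transform is a convolution of positive functions, so the conditions of section 3 hold for every $k$. The partial fraction expansion of the cotangent, together with $\cot z=2i\sigma(2iz+i\pi)-i$, gives

$$\sum_{j\in\mathbb Z}\psi(y-jm)=\frac{2\pi i}m\sum_{0<|l|\le d+2}\lambda_l\,\sigma\Big(\frac{2\pi i(y-il)}m+i\pi\Big).$$

Thus a ridge comb uses $2d+4$ logistic units, none of which has a pole on $\mathbb R^d$.

In case (C), let $\psi$ be the $\nu$-fold convolution of $1_{[0,1]}$, and let $k=\nu-2$. Here $\hat\psi(\xi)=((1-e^{-i\xi})/(i\xi))^\nu$, so the conditions again hold. Comparing Fourier series,

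$$\sum_{j\in\mathbb Z}\psi(y-jm)=\frac1m-\frac{m^{\nu-1}}{\nu!}\sum_{l=0}^\nu(-1)^l\binom\nu l\mathcal B_\nu\Big(\frac{y-l}m\Big).$$

Thus a ridge comb uses $\nu+2$ units, one of them constant.

If $p\ge2$ and $r>4d$, the theorem now follows from (W1) and lemma 6 with $R=r$.

In the remaining cases $q\le p$. Choose an integer $J\ge0$ with $2^J\asymp(n\log n)^{1/d}$. Choose $\alpha>0$ such that $R=r+\alpha$ satisfies $4d<R<k$. If $p<2$, we are in case (B) with $q<p$, where $k$ is arbitrary, and we also require $\alpha(p/q-1)>r$.

Put $t_j=2^{J\alpha-jR}$ for $0\le j\le J$. We claim that there are real functions $F_j$, with $\hat F_j$ supported in $|\xi|\le2^{j+1}$, such that

$$\|F_j\|_2\le Ct_j,\qquad \Big\|f-\sum_{j\le J}F_j\Big\|_q\le C2^{-Jr}.\tag{13}$$

If $p\ge2$, take $F_j=f_j$ from (W1).

If $p<2$, choose a real Schwartz function $\Phi$ with $\hat\Phi=1$ on $B^d$ and $\hat\Phi=0$ outside $2B^d$. Put $\Phi_j=2^{jd}\Phi(2^j\cdot)$ and

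$$F_j=\Phi_j*\big(f_j1_{\{|f_j|\le t_j\}}\big).$$

Since $\Phi_j*f_j=f_j$, Young's inequality gives

$$\|F_j\|_2\le C\|f_j\|_p^{p/2}t_j^{1-p/2}\le Ct_j,$$

$$\|f_j-F_j\|_q\le C\|f_j\|_p^{p/q}t_j^{1-p/q}\le C2^{-jr}2^{-(J-j)\alpha(p/q-1)}.$$

Summing over $j\le J$, and using (W1) for $j>J$, proves (13).

By (13), $c2^{-J\alpha}\sum_{j\le J}F_j$ satisfies (10). Lemma 6 therefore bounds the total error by

$$C2^{-Jr}+C2^{J\alpha}(n\log n)^{-R/d}\le C(n\log n)^{-r/d}.\qquad\square$$

## 5. Lower bounds

We follow the grid argument of [9]. For periodic activations, one extra observation is needed: on a grid, the slopes can be reduced modulo one. We use the following consequence of Warren's theorem [21]; see [5] for the version that allows zero signs.

**Claim 1.** A list of $M$ real polynomials of degree at most $D\ge1$ in $V$ real variables has at most $(8eDM)^V$ sign vectors in $\{-1,0,1\}^M$.

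**Theorem 4.** Let $H$ be $H_n(\lfloor\cdot\rfloor)$, $H_n(\varphi_s)$ with $s\le n$, $H_n(\mathcal B_\nu)$, or $H_n^{\mathbb C}(\sigma)$. For $r>0$, $1\le p,q\le\infty$ and $n\ge2$,

$$\operatorname{dist}(W_p^{r,d},H,L_q)\ge c(n\log n)^{-r/d}.$$

*Proof.* Since the classes increase with $n$, we may assume that $n$ is large. Let $m$ be a positive integer with $P=m^d\le n^2$. Put $\delta=1/(dm)$ and $Q=[1/4,3/4]^d$, and let $l$ run over $\{0,\dots,m-1\}^d$. Consider the vectors

$$\big(\operatorname{Re}h(\delta(l+z))\big)_l,\qquad h\in H,\ z\in Q,\tag{14}$$

omitting pairs $(h,z)$ for which a unit has a pole on the grid. We show that they have at most $n^{C_3n}$ sign vectors, where $C_3$ depends only on $d$ and $\nu$.

*Piecewise polynomial activations.* Absorb $\delta$ and $z$ into the parameters. For $\lfloor\cdot\rfloor$ and $\mathcal B_\nu$, replacing $b_i$ and the coordinates of $a_i$ by their fractional parts changes (14) only by an affine function of $l$. In all three real cases, (14) therefore has the form

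$$a_0\cdot l+b_0+\sum_{i=1}^nc_i\varphi(a_i\cdot l+b_i),$$

where the polynomial piece used by each unit is determined by the signs of

$$a_i\cdot l+b_i-j,\qquad 1\le j\le\max\{n,dm\}.$$

These are at most $n^C$ affine functions of at most $Cn$ parameters. By claim 1 they have at most $n^{Cn}$ sign vectors. For each of these, the $P$ coordinates of (14) are fixed polynomials of bounded degree in the parameters. A second use of claim 1 gives the bound.

*The logistic function.* Here

$$h(\delta(l+z))=\sum_{i=1}^n\frac{c_i}{1+\tau_it_{i1}^{l_1}\cdots t_{id}^{l_d}}$$

with complex $c_i,\tau_i,t_{ij}$. Multiply the real part by the product of the squared moduli of the denominators. This preserves its sign and gives a real polynomial of degree at most $Cnm$ in $2(d+2)n$ real variables. Claim 1 again gives the bound.

Now take $m=\lceil(9C_3n\log n)^{1/d}\rceil$, so that $P\le n^2$ for large $n$. By Hoeffding's inequality, a uniform vector $\varepsilon\in\{-1,1\}^P$ agrees with a given sign vector in at least $3P/4$ places with probability at most $e^{-P/8}$. Since $n^{C_3n}e^{-P/8}<1$, some $\varepsilon$ disagrees with every sign vector of (14) in more than $P/4$ places.

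Choose a smooth $\eta$ supported in $(0,1)^d$ and equal to one on $Q$. Put

$$F(x)=\sum_l\varepsilon_l\,\eta(x/\delta-l).$$

For every $h\in H$, almost every $z$ avoids the poles, so

$$\|F-h\|_{L_1(B^d)}\ge\delta^d\int_Q\sum_l\big|\varepsilon_l-\operatorname{Re}h(\delta(l+z))\big|\,dz\ge\frac{\delta^d|Q|P}4=c.$$

By (W2), $cm^{-r}F\in W_p^{r,d}$. Since $H$ is invariant under scalar multiplication, the theorem follows. □

Theorems 2, 3 and 4 together give the exact order.

**Corollary 1.** In each of the cases (A), (B) and (C), for $n\ge2$,

$$\frac{c}{(n\log n)^{r/d}}\le\operatorname{dist}(W_p^{r,d},H,L_q)\le\frac{C}{(n\log n)^{r/d}},$$

where $c,C>0$ depend only on $d,r,p,q$ and, in case (C), on $\nu$.

**Remark 1.** The order $N/\log N$ in theorem 1 is optimal. Residue classes have at most $N^2+1$ distinct traces on $I$, so comb sums with $n$ terms have at most $N^{Cn}$ sign vectors. If $n\le cN/\log N$, the argument above gives $v\in\{-1,1\}^I$ with $|v-g|_2>1/2$ for every such sum $g$.

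**Remark 2.** For $d=1$, the number of steps in case (A) must grow at least like $\log n$. A member of $H_n(\varphi_s)$ has at most $ns$ jumps. Taking $m=2ns$ in the definition of $F$, it is constant on at least half of the $m$ intervals. The distance from $W_p^{r,1}$ is therefore at least $c(ns)^{-r}$.

**Remark 3.** The construction in case (B) uses imaginary slopes, and it gives no new upper bound for the logistic function with real weights. We also have not determined the order for the floor function when $q>2$, $p<2$ or $r\ge d$, or for complex logistic networks when $p=q<2$.
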